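# Finding a Locally Optimal Configuration Almost as Quickly as Checking One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search for a simulated system compares the current configuration with its neighbors many times, and every comparison needs many samples. We determine when the whole search can be done for about the price of one comparison. We assume a fixed number $d$ of parameters, the freedom to simulate any configuration, independent normal samples with bounded variances, and a bound on the possible improvement over the initial configuration.

For integer parameters and an arbitrary mean performance, a $\delta$-locally optimal configuration can be found with $\delta^{-2}$ samples, up to logarithmic factors, if and only if $d\le4$. For real parameters and a mean performance with a Lipschitz gradient, an $\varepsilon$-stationary point can be found with $\varepsilon^{-4}$ samples, up to logarithmic factors, if and only if $d\le 8$. The usual bound is $\varepsilon^{-6}$. If the derivatives of order $s-1$ are Lipschitz, the threshold is $4s/(s-1)$.

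Up to the threshold, our algorithm is optimal within logarithmic factors. At the threshold, some such factor is necessary. Above it, we prove that the overhead is polynomial, but we do not determine its exponent.

**Categories and Subject Descriptors:** I.6.6 [Simulation and Modeling]: Simulation output analysis; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Performance, Theory.

**Keywords:** Simulation, Local search, Ranking and selection, Stationary points, Sample complexity, Critical dimension.

## 1. INTRODUCTION

### Motivation

A computer system is often tuned by changing a few numerical parameters, such as cache sizes and timeouts, and measuring the result. The measurements are noisy, and they dominate the cost of tuning. Osogami and Itoko [12] designed procedures that quickly find a neighbor that is probably better than the current configuration, which they call the standard. Their purpose was to reduce the total simulation time of local search. Their guarantees concern one step, and they leave open how small the total can be.

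Suppose that the noise has standard deviation $\sigma$ and that improvements below $\delta$ do not matter. One step then needs about $\sigma^2/\delta^2$ samples. If the performance can improve by $\Delta$ in all, there may be $\Delta/\delta$ steps, for a total of $\sigma^2\Delta/\delta^3$ samples. Making each step cheaper cannot remove the factor $\Delta/\delta$. Our goal is to find out when a different search can remove it.

There is a reason to hope so. An ascent of $r$ significant steps gains at least $r\delta$, and a gain of that size can be detected with $r^2$ times fewer samples. Distant configurations are therefore cheap to examine, but they are also numerous. We show that the first effect wins exactly when the dimension is at most a critical value.

### Related work

Local search with statistical comparisons goes back at least to probabilistic hill climbing [7]. COMPASS [9] converges to a local optimum on an integer lattice. Sample bounds for *global* optimization on graphs and lattices are known under convexity assumptions [11, 16]. We make no such assumption.

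For smooth objectives with independent noisy values, standard methods take $O(\varepsilon^{-2})$ steps and estimate values to accuracy $\varepsilon^2$ in each. This gives about $\varepsilon^{-6}$ samples; see [8] for a recent analysis. The known lower bounds for stochastic gradients [2] let the dimension grow as $\varepsilon\to0$. We know of no earlier work that locates the dimension up to which noisy search is as cheap as one step.

The work closest to ours concerns *exact* evaluations. Aldous [1] starts an ascent from the best of many random points, and lower bounds on graphs hide a long ascending path [1, 3, 17]. In fixed dimension, Vavasis [15], Bubeck and Mikulincer [4], and Hollender and Zampetakis [10] trap an ascent in shrinking regions. Recent preprints show that randomization helps further and identify critical dimensions for exact oracles [5, 13, 18]. In particular, [13] also works with random sampling, local penalties, and components.

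We borrow the random start from [1], and distance penalties with varying slopes from [4, 10]. Our contribution on the algorithmic side is a recursion in which the *accuracy* of an evaluation depends on its scale. On the side of lower bounds, a bare hidden path is not enough. It stands high above its surroundings, so it can be followed with very rough measurements. We hide it repeatedly inside thin plates.

### Summary of contributions

Let $s\ge2$ be the order of smoothness, with $s=\infty$ standing for integer parameters. The *effective dimension* is
$$D=d\,(1-1/s).$$
Let $H$ be, roughly, the largest possible number of significant steps. For fixed $d$, and under the assumptions of Section 2, we prove the following about the ratio of the total number of samples to the cost of one step. For the first two statements we take $\Delta=O(\sigma)$.

- If $D\le4$, the ratio is polylogarithmic in $H$. The algorithm needs to know neither the variances nor $H$. (See Section 2.)
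- If $D>4$, the ratio is at most $H^{(D-4)/2}$, up to logarithmic factors. (See Section 2.)
- If $D>4$, every algorithm has a ratio of $\Omega(H^{(D-4)/d})$. If $D=4$, every algorithm has a ratio of $\Omega(\sqrt{\log H})$. (See Section 3.)

Section 4 translates these bounds into the usual settings.

## 2. SEARCH ALGORITHM AND ITS PROPERTIES

Simulating a configuration $x$ yields a normal sample with mean $\mu(x)$ and variance at most $\sigma^2$. Samples are independent, their variances may depend on $x$, and a larger mean is better. Any configuration may be simulated at any time. We are given a standard $x_0$, and we assume $\sup\mu-\mu(x_0)\le\Delta$. There are two settings.

**Discrete setting.** The configurations form a finite or infinite box $\mathcal X\subseteq\mathbb Z^d$, and $\mu$ is arbitrary. Neighbors differ by one in one coordinate. A *solution* is a point $x$ such that $\mu(y)\le\mu(x)+\delta$ for every neighbor $y$. We put $1/s=0$.

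**Smooth setting.** Here $\mathcal X=\mathbb R^d$ and $s\ge2$ is an integer. The partial derivatives of $\mu$ of order $s-1$ exist and are $L$-Lipschitz. A *solution* is a point $x$ with $|\nabla\mu(x)|\le\varepsilon$. We put $\delta=(\varepsilon^s/L)^{1/(s-1)}$, which is the order of the gain of one step.

In both settings let $H=2+\Delta/\delta$. The norm $|\cdot|$ is Euclidean. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $s$.

**THEOREM 1.** *Let $0<\alpha<1/2$ and $\Lambda=\ln(H/\alpha)$. The algorithm* **Search** *uses neither $\sigma$ nor $\Delta$. With probability at least $1-\alpha$, it outputs a solution after at most*
$$C\Lambda^{d/2+5}\left(H^{D/2}+\frac{\sigma^2}{\delta^2}\max\{1,H^{D/2-2}\}\right)\tag{1}$$
*samples. In the discrete setting, on the same event, the output is either $x_0$ or strictly better than $x_0$, and it is $x_0$ if no neighbor is better than $x_0$.*

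The last sentence gives the whole search the protection of the standard that [12] requires of one step. Section 2.1 describes **Search**, and Section 2.2 proves Theorem 1.

### 2.1 Search algorithm

#### 2.1.1 Estimates, steps, and cells

We estimate means by Stein's two-stage rule [14].

**LEMMA 1.** *Given $x$, $a>0$, and $0<\beta<1/2$, and without knowing $\sigma$, one can compute an estimate that is within $a$ of $\mu(x)$ with probability at least $1-\beta$. With probability at least $1-\beta$, it uses at most $C(1+\sigma^2/a^2)\ln(1/\beta)$ samples.*

The next lemma allows us to treat a whole cube as one candidate.

**LEMMA 2.** *There is a constant $A=A(d,s)$ with the following property. Let $f$ have $(1/A)$-Lipschitz partial derivatives of order $s-1$, and let $Q$ be a cube of side $\ell$. From the values of $f$ at $s^d$ grid points of $Q$, each known to within $\ell^s/A$, one obtains a polynomial $p$ such that $|p-f|\le\ell^s$ and $|\nabla p-\nabla f|\le\ell^{s-1}$ on $Q$.*

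Both lemmas are proved in the appendix.

We now change units. In the discrete setting let $f=5\mu/\delta$. In the smooth setting let
$$f(x)=\frac{\mu(x_0+ux)}{ALu^s},\qquad\text{where }\ 2^{s+3}ALu^{s-1}=\varepsilon,$$
and call the origin $x_0$. Then Lemma 2 applies to $f$, and $x$ is a solution iff $|\nabla f(x)|\le2^{s+3}$. In both settings $\sup f-f(x_0)\le CH$, and the noise has standard deviation at most $C\sigma/\delta$. The descriptions below assume that all estimates have their stated accuracy.

The routine **Step**$(x)$ either *outputs* a solution, which ends the whole search, or *returns* a point $y$ with
$$|y-x|=1,\qquad f(y)\ge f(x)+1.\tag{2}$$

In the discrete setting, it estimates $f$ to within 1 at $x$ and at its neighbors. It returns a neighbor whose estimate exceeds that of $x$ by at least 3. If there is none, every true gain is below 5, and it outputs $x$.

In the smooth setting, it applies Lemma 2 to the cube of side 2 centered at $x$. It then finds a maximizer $y$ of
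$$p(y)-(2^{s+1}+1)|y-x|^2\qquad\text{over }|y-x|\le1.$$
If $|y-x|=1$, then (2) holds, and it returns $y$. Otherwise $|\nabla f(y)|\le 2(2^{s+1}+1)+2^{s-1}\le2^{s+3}$, and it outputs $y$.

Fix an integer $J\ge1$. For each level $j=0,\dots,J$, define an accuracy, a target gain, and a slope by
$$a_j=2^j,\qquad r_j=40dJ\,2^j,\qquad\lambda_j=1-\frac{j}{2J}.$$
In the smooth setting, the *cells* of level $j$ are the closed cubes of the dyadic grid of side $\ell_j=2^{\lfloor j/s\rfloor}$. In the discrete setting, they are single points. Two cells are *adjacent* if their distance is at most 1. A cell has at most $5^d$ adjacent cells.

Write $y\succeq_j x$ if $f(y)-f(x)\ge\lambda_j|y-x|$. This relation is reflexive and transitive, and $y\succeq_{j-1}x$ implies $y\succeq_jx$.

#### 2.1.2 The recursion

A call at level $j$ that starts from $x$ works with the penalized performance
$$G(y)=f(y)-\lambda_j|y-x|,\qquad G(Q)=\max_{y\in Q}G(y).$$
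Thus $G(y)\ge G(x)$ iff $y\succeq_jx$. Also, $y'\succeq_j y$ implies $G(y')\ge G(y)$.

To *probe* a cell $Q$, we approximate $f$ on $Q$ to within $a_j$ and maximize the resulting approximation of $G$. This gives a point $y_Q\in Q$ and a value $v_Q$ with
$$|v_Q-G(Q)|\le a_j,\qquad|v_Q-G(y_Q)|\le a_j.\tag{3}$$
By Lemma 2, a probe needs $C$ estimates of accuracy $ca_j$.

The routine **Pick** is given a point $y$ and some probed cells. It computes an estimate $v$ of $G(y)$ to within $a_j$ and finds the cell $Q$ with the largest $v_Q$. It chooses $y'=y_Q$ if $v_Q\ge v+2a_j$, and $y'=y$ otherwise. In either case, (3) gives
$$G(y')\ge G(y),\qquad G(Q')\le G(y')+4a_j\ \text{ for every given cell }Q'.\tag{4}$$

Figure 1 shows the algorithm. The $i$-th estimate of the entire run uses $\beta=\alpha/(8i^2)$ in Lemma 1. The $i$-th execution of Stage 1 uses the same value of $\beta$.

---

**Search.** Run **Step**$(x_0)$ once. If it does not output, run **Climb**$(J,x_0,\mathcal X)$ for $J=1,2,\dots$ until a solution is output.

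**Climb**$(0,x,\Omega)$. Starting from $x$, apply **Step** $r_0$ times and return the last point.

**Climb**$(j,x,\Omega)$, for $j\ge1$. Let $\mathcal Q$ be the set of cells of level $j$ that are contained in $\Omega$ and are within distance $3r_j$ of $x$. Let $n=|\mathcal Q|$.

*Stage 1.* Probe $\lceil\sqrt n\ln(1/\beta)\rceil$ cells drawn independently and uniformly from $\mathcal Q$. Let $x_1$ be the result of **Pick** on $x$ and these cells.

*Stage 2.* Let $x_2=$ **Climb**$(j-1,x_1,\Omega)$. If $|x_2-x|\ge2r_j$, return $x_2$.

*Stage 3.* Compute an estimate $v$ of $G(x_2)$ to within $a_j$. Probe a cell of $\mathcal Q$ that contains $x_2$. *Accept* a probed cell $Q$ if $v_Q\ge v-2a_j$. Keep probing, once each, the cells of $\mathcal Q$ that are adjacent to accepted cells. If an accepted cell has $|y_Q-x|\ge2r_j$, return $y_Q$.

*Stage 4.* Let $\Omega'$ be the union of the accepted cells. Let $x_3$ be the result of **Pick** on $x_2$ and these cells. Run **Climb**$(j-1,x_3,\Omega')$.

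---

**Figure 1: The search algorithm**

The idea is as follows. After Stage 1, only about $\sqrt n$ cells are much better than $x_1$. Stage 2 rises far enough that even a rough measurement separates the current point from all the other cells. Stage 3 can therefore trace the high ground around $x_2$ with about $\sqrt n$ rough probes. Either this ground reaches far, or it encloses a solution. Since $n\approx r_j^D$, a call costs about $r_j^{D/2}/r_j^2$ times as much as one step.

### 2.2 Proof of Theorem 1

Call Stage 1 *successful* if it draws one of the $\lceil\sqrt n\rceil$ cells with the largest $G(Q)$. Given the past, it fails with probability at most $(1-1/\sqrt n)^{\sqrt n\ln(1/\beta)}\le\beta$. By Lemma 1 and a union bound, the following event has probability at least $1-3\sum_i\alpha/(8i^2)\ge1-\alpha$: every estimate has the stated accuracy and cost, and every Stage 1 is successful. We work on this event.

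Call $(x,\Omega)$ *admissible at level $j$* if $x\in\Omega$, the set $\Omega$ is a union of cells of level $j$, and
$$y\in\Omega,\quad y\succeq_jx,\quad y'\in\mathcal X,\quad|y'-y|=1,\quad y'\succeq_0y\quad\Longrightarrow\quad y'\in\Omega.\tag{5}$$
The pair $(x_0,\mathcal X)$ is admissible at every level.

**LEMMA 3.** *Let $(x,\Omega)$ be admissible at level $j$.*

*(a)* **Climb**$(j,x,\Omega)$ *either outputs a solution or returns a point $y\in\Omega$ with $y\succeq_jx$ and $f(y)\ge f(x)+r_j$. It applies* **Step** *only at points $y\succeq_jx$.*

*(b) Stage 3 accepts at most $\lceil\sqrt n\rceil$ cells.*

*(c) If Stage 4 is reached, its recursive call outputs a solution.*

PROOF. We use induction on $j$. For $j=0$, the claim follows from (2) and (5). Let $j\ge1$ and write $a=a_j$.

We first record what a recursive call gains. Suppose that an admissible call at level $j-1$ starts from $y$ and returns $y'$. Then $|y'-y|\le(f(y')-f(y))/\lambda_{j-1}$, so
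$$G(y')-G(y)\ \ge\ \Big(1-\frac{\lambda_j}{\lambda_{j-1}}\Big)\big(f(y')-f(y)\big)\ \ge\ \frac{r_{j-1}}{2J}\ \ge\ 10a.\tag{6}$$

By (4), $x_1\succeq_jx$, and so $(x_1,\Omega)$ is admissible at level $j-1$. Since Stage 1 is successful, (4) also shows that
$$\text{at most }\lceil\sqrt n\rceil\text{ cells of }\mathcal Q\text{ have }G(Q)>G(x_1)+4a.\tag{7}$$
If the call in Stage 2 outputs a solution, we are done. Otherwise (6) gives $G(x_2)\ge G(x_1)+10a$.

Consider Stage 3. By (3), every probed cell with $G(Q)\ge G(x_2)$ is accepted. This includes the first one. Conversely, every accepted cell satisfies
$$G(Q)\ge G(y_Q)\ge v-3a\ge G(x_2)-4a\ge G(x_1)+6a.\tag{8}$$
Together with (7), this proves (b).

A point $y$ returned in Stage 2 or 3 lies in $\Omega$ and has $G(y)\ge G(x)$. Hence $y\succeq_jx$ and $f(y)-f(x)\ge\lambda_j\cdot2r_j\ge r_j$.

Now suppose that Stage 4 is reached. Every accepted cell then has a point within $2r_j$ of $x$. A cell has diameter at most $r_j-1$. Thus every cell contained in $\Omega$ and adjacent to an accepted cell belongs to $\mathcal Q$ and has been probed.

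We claim that $(x_3,\Omega')$ is admissible at level $j-1$. Let $y\in\Omega'$ with $y\succeq_{j-1}x_3$, and let $y'\in\mathcal X$ satisfy $|y'-y|=1$ and $y'\succeq_0y$. Then
$$G(y')\ge G(y)\ge G(x_3)\ge G(x_2)\ge G(x).$$
In particular $y\succeq_jx$, so $y'\in\Omega$ by (5). A cell contained in $\Omega$ that contains $y'$ is adjacent to an accepted cell, so it was probed. It was accepted because $G(y')\ge G(x_2)$. Hence $y'\in\Omega'$, which proves the claim.

If the call in Stage 4 returned a point, that point would lie in $\Omega'$ and have $G\ge G(x_3)+10a$ by (6). But (4) gives $G\le G(x_3)+4a$ on $\Omega'$. This proves (c). Finally, both recursive calls start from points $y\succeq_jx$, which completes (a). □

By Lemma 3(a), the call **Climb**$(J,x_0,\mathcal X)$ must output a solution once $r_J>\sup f-f(x_0)$. Hence every $J$ that is used satisfies $2^J\le CH$ and $J\le C\Lambda$.

We next count the calls for one value of $J$. By Lemma 3(c), a call at level $j\ge1$ that returns makes exactly one recursive call, and that call returns. A call that outputs makes one recursive call that outputs and at most one that returns. Going down one level therefore adds at most one call, so each level has at most $J+1$ calls. Over all levels and all $J$, there are at most $C\Lambda^3$ calls.

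At level $j$ we have $n\le CJ^d2^{jD}$. By Lemma 3(b), a call at level $j\ge1$ itself makes at most $C\Lambda^{d/2+1}2^{jD/2}$ estimates, each of accuracy $c2^j$. A call at level 0 makes $CJ$ estimates, which obeys the same bound. The total number of estimates is at most $C\Lambda^{d/2+4}H^{D/2}$, so every $\ln(1/\beta)$ is at most $C\Lambda$. By Lemma 1, the total number of samples is at most
$$C\Lambda^{d/2+5}\max_{1\le2^j\le CH}\ 2^{jD/2}\Big(1+\frac{\sigma^2}{\delta^24^j}\Big),$$
which gives (1).

In the discrete setting, **Step** outputs the point at which it is applied. That point is $x_0$ or satisfies $y\succeq_Jx_0$, so it is $x_0$ or strictly better. If no neighbor of $x_0$ is better, the initial **Step** outputs $x_0$. This completes the proof.

## 3. LOWER BOUND

We now show that the threshold $D=4$ is a property of the problem. In this section $\mathcal X$ is $\mathbb Z^d$ or $\mathbb R^d$, the standard is the origin, and every sample has the same known variance $\sigma^2$.

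**THEOREM 2.** *Let $\Delta/\delta\ge C$. Suppose that an algorithm, for every $\mu$ allowed in Section 2, outputs a solution after at most $n$ samples with probability at least $2/3$. Then, in either setting,*
$$n\ \ge\ c\,\frac{\sigma^2}{\delta^2}\times\begin{cases}1&\text{if }D<4,\\ \sqrt{\ln H}&\text{if }D=4,\\ H^{(D-4)/d}&\text{if }D>4.\end{cases}\tag{9}$$

The algorithm may be randomized and fully sequential. Section 3.1 builds a random landscape for $D\ge4$, and Section 3.2 proves Theorem 2.

### 3.1 Hard landscape

The landscape has a narrow ascending path above a background that leads back to the origin. The path passes through $q$ thin plates, whose heights are close to that of the path. Inside a plate, the path can be seen only with accurate measurements. It leaves the plate at a random place, and the next plate is small and far away. Both the exit and the next plate are therefore hard to find with rough measurements.

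#### 3.1.1 Parameters and path

Let $D\ge4$, so that $d\ge4$. We write $x=(t,y)$ with $y\in\mathbb R^{d-1}$, and $y_*$ for the last coordinate of $y$. We choose a small constant $\eta$, then a large constant $M$, and then let $B$ be large. Define $q$, $b$, and $B_1,\dots,B_{q+1}$ as follows.

- If $D>4$, let $B_j=B$, $\ q+1=\lfloor B^{(D-4)/d}\rfloor$, and $b=1$.
- If $D=4$, let $B_j=2^j\sqrt B$, $\ q+1=\lfloor\frac12\log_2B\rfloor$, and $b=\sqrt q$.

In both cases put
$$w_j=B_j^{1/s},\qquad\rho_j=w_j(B_j^2/b)^{1/(d-1)},\qquad h_j=w_jB_j^{4/d},\qquad\zeta_j=\rho_j^{1/s}.\tag{10}$$
The first three are the width of the path, the radius of a plate, and the distance between plates. Uniformly in $j$, we have $\zeta_j\le w_j=o(\rho_j)$ and $\rho_j=o(h_j)$. Also $T_j:=h_1+\dots+h_j\le2B_j\le2B$. The parameters for $j$ and $j+1$ differ by a factor of at most 2.

All of the following random choices are independent and uniform:
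$$t_j\in[T_j,\,T_j+h_j/4],\quad\xi_j\in[-\eta h_j,\eta h_j]^{d-1},\quad\theta_j\in[-\eta,\eta]^{d-2},\quad e_j\in[\rho_j,2\rho_j].$$
Let $y_j=\xi_1+\dots+\xi_j$ and $p_j=(t_j,y_j)$, with $p_0=0$. The point $p_j$ is the center of plate $j$ for $1\le j\le q$, and the path ends at $p_{q+1}$.

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\ 0\le\psi'\le1$, and $\psi'=1$ on $[1,\infty)$. *Segment* $j$ is the range $t_j\le t\le t_{j+1}$, except that segment $q$ includes all $t\ge t_q$. The path is the graph of $\gamma$, where $\gamma(t)=0$ for $t\le0$. For $t=t_j+\tau$ in segment $j$, let
$$\gamma(t)=y_j+(1-\chi)\,U_j(\tau)+\chi\,\xi_{j+1},\qquad\chi=\psi'(4\tau/h_{j+1}-1),\tag{11}$$
where $U_0=0$ and, for $j\ge1$,
$$U_j(\tau)=\Big(\theta_j\psi(\tau),\ \eta\zeta_j\,\psi\big((\tau-e_j)/\zeta_j\big)\Big).$$
Thus the path first moves in a random direction within the hyperplane $y_*=y_{j,*}$. It leaves the hyperplane at $\tau=e_j$. It equals $y_{j+1}$ for all $\tau\ge h_{j+1}/2$. The function $\gamma$ is smooth, and $|\gamma'|\le C_1\eta$, where $C_1$ depends only on $d$ and $\psi$.

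#### 3.1.2 Performance

The normalized performance is
$$f(t,y)=t-W(t,y).$$
The depth $W\ge0$ is a minimum, or a smoothed minimum, of a path term $Z$, a background term $P_0$, and plate terms $P_1,\dots,P_q$.

**Discrete setting.** Let $Z=\|y-\gamma(t)\|_1$ if $\|y-\gamma(t)\|_\infty\le1$ and $t\le t_{q+1}$, and $Z=\infty$ otherwise. Let $P_0=M(1+\|x\|_1)$. For $j\ge1$, let $P_j=M(1+\|x-p_j\|_1)$ if $\|x-p_j\|_\infty\le11\rho_j$ and $|y_*-y_{j,*}|\le1$, and $P_j=\infty$ otherwise. Put
$$E=\min_{j\ge0}P_j,\qquad W=\min\{Z,E\}.$$
We say that the path *marks* $x$ if $Z<\infty$, and that plate $j$ marks $x$ if $P_j<\infty$.

**Smooth setting.** Fix a smooth concave function $g$ with $g(r)=r$ for $r\le1/2$ and $g(r)=1$ for $r\ge3/2$. For $u\ge 0$ and $v>0$, let $\Phi(u,v)=v\,g(u/v)$. Then $\Phi=u$ if $u\le v/2$, and $\Phi=v$ if $u\ge3v/2$. Moreover,
$$\tfrac12\min\{u,v\}\le\Phi\le\min\{u,v\},\qquad\Phi_u,\Phi_v\ge0,\qquad\Phi_u+\Phi_v\ge\tfrac13.\tag{12}$$
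The last inequality follows from $u\Phi_u+v\Phi_v=\Phi$. Define
$$N(x)=|x|+\sqrt{|x|(|x|+t)},\qquad N_j(x)=N(x-p_j),\qquad z=|y-\gamma(t)|,$$
and, with $K=3(3^s+2^s)$,
$$\begin{aligned}Z&=K\big(z^s+(t-t_{q+1})_+^s\big),\\ P_0&=M(1+N_0),\\ P_j&=M(1+N_j)+(N_j-10\rho_j)_+^s+|y_*-y_{j,*}|^s.\end{aligned}$$
Plate $j$ marks $x$ if $P_j<\frac32P_0$. By Lemma 4(a) below, at most one plate marks a point. Put $E=\Phi(P_j,P_0)$ if plate $j$ marks $x$, and $E=P_0$ if none does. Finally let $W=\Phi(Z,E)$. The path marks $x$ if $Z<\frac32E$.

In both settings $0\le W\le E\le\min_jP_j$, and $W=E$ at points that the path does not mark.

**LEMMA 4.** *For suitable $\eta$ and $M$, and all large $B$, the following hold for every outcome of the random choices.*

*(a) If plate $j$ marks $x$, then $\|x-p_j\|_\infty\le11\rho_j$, $\ |y_*-y_{j,*}|\le Cw_j$, and $P_0\le CB_j$.*

*(b) If the path marks $x=(t_j+\tau,y)$ in segment $j\ge1$, then $|y-\gamma(t)|\le Cw_j$, $\ t\le t_{q+1}+Cw_j$, and $P_0\le CB_j$. If also $\tau\le e_j$, then $|y-\gamma(t)|\le C(1+\tau)^{1/s}$ and $P_j\le C(1+\tau)$.*

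*(c) We have $f(0)=0$ and $f\le CB$. In the smooth setting, the partial derivatives of $f$ of order $s-1$ are $C$-Lipschitz.*

*(d) Let $|x-p_{q+1}|>d+2$. In the discrete setting, some neighbor of $x$ is better by at least $1/2$. In the smooth setting, $|\nabla f(x)|\ge1/2$.*

The proof is in the appendix.

### 3.2 Proof of Theorem 2

We first return to the original units. In the discrete setting let $\mu=3\delta f$. In the smooth setting let $\mu(x)=3\varepsilon u\,f(x/u)$, where $u=C(\varepsilon/L)^{1/(s-1)}$. Take $B=c\Delta/\delta$. By Lemma 4(c), $\mu$ is allowed. By Lemma 4(d), every solution is within distance $d+2$ of $p_{q+1}$ in normalized coordinates. A sample of $\mu$ is equivalent to a sample of $f$ with variance $\kappa^2$, where $\kappa=\Theta(\sigma/\delta)$.

For $D<4$, two functions suffice. Use $f_\pm=-|t\mp1|$ in the discrete setting and $f_\pm=-\sqrt{1+(t\mp1)^2}$ in the smooth setting, with the same change of units. Their solution sets are disjoint, and $|f_+-f_-|\le2$. The two laws of the observations must have total variation distance at least $1/3$, while their Kullback–Leibler divergence is at most $2n/\kappa^2$. Pinsker's inequality gives $n\ge\kappa^2/9$.

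Now let $D\ge4$. For $1\le i\le q$, let $\mathcal F_i$ be generated by $p_1,\dots,p_i$ and by $(\theta_j,e_j)$ for $j<i$. Let $E_i$ be defined as $E$ is, but with plates $1,\dots,i$ only. Put
$$f_i(x)=\begin{cases}f(x)&\text{if }t\le t_i,\\ t-E_i(x)&\text{if }t>t_i,\end{cases}\qquad\omega_i(x)=\mathbb E\big[(f(x)-f_i(x))^2\mid\mathcal F_i\big].$$
The function $f_i$ is determined by $\mathcal F_i$. It is only a reference function and need not be smooth. The quantity $\omega_i(x)$ bounds what a sample at $x$ reveals about the landscape beyond $p_i$. The next lemma says that no sample is useful for many $i$ at once.

**LEMMA 5.** *For every $x$ and every outcome, $\sum_{i=1}^q\omega_i(x)\le Cb$.*

PROOF. We have $f=f_i$ for $t\le t_i$. For $t>t_i$, we have $0\le f-f_i\le E_i\le\min\{P_0,P_i\}$. The difference vanishes unless $x$ is marked by the path in a segment $j\ge i$ or by a plate $j>i$.

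By Lemma 4, the marks of segment $j$ and plate $j$ lie in the deterministic range $T_{j-1}\le t\le T_{j+2}$, where $T_0=0$ and $T_{q+2}=\infty$. So at most four values of $j$ are relevant to a given $x$. It suffices to show that each of them contributes at most $Cb$ to the sum over $i$. Fix such a $j$, and drop the index $j$ from $B_j,w_j,\rho_j,h_j$ in this proof.

*The term $i=j$.* Here $\tau=t-t_j$ and $\chi$ are known given $\mathcal F_j$. There are three cases.

First suppose that $\tau\le e_j$. By Lemma 4(b), the difference is at most $C(1+\tau)$, and it vanishes unless $|y-\gamma(t)|\le C(1+\tau)^{1/s}$. For $\tau\ge2$ we have $\psi(\tau)\ge\tau/2$. The randomness of $\theta_j$ then bounds the probability of this event by $C\tau^{-(d-2)(1-1/s)}$. Since $(d-2)(1-1/s)\ge D-2\ge2$, the contribution is at most $C$. The same bound is immediate for $\tau<2$.

Next suppose that $\tau>e_j$ and $\chi\le1/2$. Condition on $\xi_{j+1}$. By (11), a mark confines $\theta_j\psi(\tau)$ to a cube of side $Cw$, and here $\psi(\tau)\ge\rho/2$. It also confines $e_j<\tau$ to a set of measure $C(w+\zeta_j)\le Cw$. The probability is thus at most $C(w/\rho)^{d-1}$. By (10), the contribution is at most $CB^2(w/\rho)^{d-1}=Cb$.

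Finally suppose that $\chi>1/2$. The randomness of $\xi_{j+1}$ bounds the contribution by $CB^2(w/h)^{d-1}=CB^{-2+4/d}\le C$.

*The terms $i<j$.* Given $\mathcal F_i$, the density of $y_j$ is at most $C\varphi(j-i)h^{-(d-1)}$. When $D=4$ we take $\varphi=1$. When $D>4$ we may take $\varphi(m)=m^{-(d-1)/2}\le m^{-2}$, because $d\ge5$ and a sum of $m$ independent uniform variables on $[-1,1]$ has density at most $C/\sqrt m$.

The shape of segment $j$ relative to $y_j$ does not depend on $\xi_{i+1},\dots,\xi_j$. A mark by the path confines $y_j$ to a set of volume $Cw^{d-1}$. A mark by plate $j$ confines $y_j$ to a set of volume $C\rho^{d-2}w$, and it confines $t_j$ to an interval of length $22\rho$. The contribution to $\omega_i(x)$ is therefore at most
$$C\varphi(j-i)\,B^2\left(\frac{w^{d-1}}{h^{d-1}}+\frac{\rho^{d-1}w}{h^d}\right)=C\varphi(j-i)\left(B^{-2+4/d}+\frac1b\right)\le\frac{C\varphi(j-i)}{b}.$$
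The sum over $i<j$ is at most $C$ when $D>4$, and at most $Cq/b=Cb$ when $D=4$. □

We finish with a change of measure, as is usual in lower bounds for selection [6]. Stop the algorithm after $n$ samples. Let $X_1,X_2,\dots$ be the sampled points, and let $S_i=\sum_k\omega_i(X_k)$. By Lemma 5, $\sum_iS_i\le Cbn$. Hence there is an $i$ with $\mathbb E[S_i]\le Cbn/q$.

Fix this $i$ and condition on $\mathcal F_i$. Modify the algorithm so that it aborts instead of taking a sample that would raise $S_i$ above $\kappa^2/25$. Let $\mathbb P$ be the joint law of the landscape and the run of the modified algorithm. Let $\mathbb Q$ be the same law when the samples have means given by $f_i$ instead of $f$.

Under $\mathbb Q$, the run is independent of the rest of the landscape. The chain rule therefore gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\mathbb E_{\mathbb Q}\sum_k\frac{(f(X_k)-f_i(X_k))^2}{2\kappa^2}=\frac{\mathbb E_{\mathbb Q}[S_i]}{2\kappa^2}\le\frac1{50}.$$
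By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $1/10$.

Under $\mathbb Q$, the output is independent of $t_{q+1}$. By Lemma 4(d), it is a solution with probability at most $C/h_{q+1}\le1/10$. Thus the modified algorithm succeeds under $\mathbb P$ with probability at most $1/5$.

Now remove the conditioning and apply Markov's inequality to the probability of aborting. The original algorithm satisfies
$$\frac23\le\Pr(\text{success})\le\frac15+\frac{Cbn}{q\kappa^2}.$$
Hence $n\ge c\kappa^2q/b$. We have $q/b\ge cH^{(D-4)/d}$ when $D>4$, and $q/b\ge c\sqrt{\ln H}$ when $D=4$. This proves (9).

## 4. RESULTS

### 4.1 The critical dimension

Fix $d$, $s$, positive values of $\sigma$, $\Delta$, and $L$, and the error probability $1/3$. Let the tolerance tend to zero. When $D\le4$, the term $H^{D/2}$ in (1) is $O(\delta^{-2})$. Theorems 1 and 2 therefore give the following.

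**COROLLARY 1.** *In this regime, the worst-case number of samples needed to find a solution is $\delta^{-2}$, up to factors polylogarithmic in $1/\delta$, if and only if $d(1-1/s)\le4$.*

Table 1 lists three cases. Its last column also uses the elementary method of repeating **Step**, which needs at most $CH$ steps.

| Setting | Repeating **Step** | Optimal rate and its range | Larger $d$: lower bound | Larger $d$: upper bound |
|---|---|---|---|---|
| Integer parameters | $\delta^{-3}$ | $\delta^{-2}$ for $d\le4$ | $\delta^{-3+4/d}$ | $\delta^{-\min(d/2,\,3)}$ |
| Lipschitz gradient | $\varepsilon^{-6}$ | $\varepsilon^{-4}$ for $d\le8$ | $\varepsilon^{-5+8/d}$ | $\varepsilon^{-\min(d/2,\,6)}$ |
| Lipschitz Hessian | $\varepsilon^{-9/2}$ | $\varepsilon^{-3}$ for $d\le6$ | $\varepsilon^{-4+6/d}$ | $\varepsilon^{-\min(d/2,\,9/2)}$ |

**Table 1: Numbers of samples, with logarithmic factors omitted**

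In the three critical cases $d=4$, $8$, and $6$, Theorem 2 shows that a factor of at least $\sqrt{\ln H}$ is unavoidable.

### 4.2 Guidelines

The proofs suggest three principles for designing a search.

- **Match accuracy to distance.** At level $j$, **Search** uses an accuracy within a factor $O(\log H)$ of the gain it seeks. Only the lowest levels work near the indifference zone.
- **Rise before screening.** Rough measurements cannot separate the current point from a broad plateau of similar points. A random start followed by a short ascent leaves few competitors, and rough screening then works.
- **Use smoothness when it is present.** A Lipschitz gradient halves the effective dimension. It doubles the number of parameters for which search costs about as much as one step.

These conclusions concern worst-case rates. The constants grow at least exponentially with $d$, and the power of the logarithm in (1) is large. We have not evaluated the algorithm experimentally.

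## 5. CONCLUSION

We have determined, for a fixed number of parameters and independent normal noise, when a complete local search costs only polylogarithmically more than one of its steps. The condition is $d(1-1/s)\le4$. It allows four integer parameters with no structural assumption, or eight real parameters with a Lipschitz gradient. Beyond these values, every algorithm pays a polynomial factor.

Two quantitative questions remain open. Above the threshold, the exponent of $H$ lies between $(D-4)/d$ and $\min\{1,(D-4)/2\}$, and we have not closed this gap. At and below the threshold, the exact logarithmic overhead is unknown. A practical version of the algorithm would also need much smaller constants.

## 6. REFERENCES

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413, 1983.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

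[3] S. Brânzei, D. Choo, and N. Recker. The sharp power law of local search on expanders. arXiv:2305.08269, 2023.

[4] S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *Proceedings of COLT*, 2020.

[5] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.

[6] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

[7] R. Greiner. PALO: A probabilistic hill-climbing algorithm. *Artificial Intelligence*, 84:177–208, 1996.

[8] Y. Ha, S. Shashaani, and R. Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. Preprint, 2024.

[9] L. J. Hong and B. L. Nelson. Discrete optimization via simulation using COMPASS. *Operations Research*, 54(1):115–129, 2006.

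[10] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

[11] T. Nguyen, A. Shameli, Y. Abbasi-Yadkori, A. Rao, and B. Kveton. Sample efficient graph-based optimization with noisy observations. arXiv:2006.02672, 2020.

[12] T. Osogami and T. Itoko. Finding probably better system configurations quickly. In *Proceedings of ACM SIGMETRICS/Performance*, 2006.

[13] Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint, arXiv:2612.46252.

[14] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16(3):243–258, 1945.

[15] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1):60–80, 1993.

[16] H. Zhang, Z. Zheng, and J. Lavaei. Stochastic $L^\natural$-convex function minimization. In *Proceedings of NeurIPS*, 2021.

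[17] S. Zhang. Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, 39(3):948–977, 2009.

[18] H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

## APPENDIX: PROOF OF LEMMAS 1, 2, AND 4

### Proof of Lemma 1

The case of zero variance is trivial. Let $\nu=\lceil\log_2(1/\beta)\rceil$. Take $\nu+1$ samples, and let $S^2$ be their sample variance. Continue until there are $m=\max\{\nu+1,\lceil3\nu S^2/a^2\rceil\}$ samples, and use their average $\bar X$.

By [14], $\sqrt m(\bar X-\mu(x))/S$ has the $t$-distribution with $\nu$ degrees of freedom. Let $V$ be standard normal and independent of $\chi^2_\nu$. Then
$$\Pr(|\bar X-\mu(x)|>a)\le\Pr(V^2>3\chi_\nu^2)\le\mathbb E\big[e^{-3\chi_\nu^2/2}\big]=2^{-\nu}\le\beta.$$
The Chernoff bound gives $\Pr(S^2>5\sigma^2)\le(5e^{-4})^{\nu/2}\le\beta$, which bounds $m$.

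### Proof of Lemma 2

Let $I$ be tensor-product Lagrange interpolation on the equally spaced grid of $s^d$ points in $Q$. By scaling, data bounded by $v$ have an interpolant bounded by $Cv$ on $Q$, with gradient bounded by $Cv/\ell$.

Let $R$ be the difference between $f$ and its Taylor polynomial of degree $s-1$ at the center of $Q$. Then $|R|\le C\ell^s/A$ and $|\nabla R|\le C\ell^{s-1}/A$ on $Q$. Let $p$ interpolate the noisy values. Since $I$ reproduces the Taylor polynomial, $p-f=I(R+\text{errors})-R$. Both claims follow when $A$ is large.

### Proof of Lemma 4: discrete setting

Take $M=2d$ and $C_1\eta\le1/(4d)$. Part (a) and the first sentence of (b) follow from the definitions. If $\tau\le e_j$, then $\gamma_*=y_{j,*}$. A point marked by the path is then also marked by plate $j$, and $P_j\le C(1+\tau)$. For (c), we have $W(0)=0$, $\ f\le t$ everywhere, and $f=t-P_0<0$ for $t>t_{q+1}$.

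For (d), suppose first that $W=Z$ at $x$. If a coordinate of $y-\gamma(t)$ has absolute value at least $3/4$, move that coordinate one step toward $\gamma(t)$. This gains at least $1/2$. Otherwise increase $t$ by one. The new point is marked by the path unless $t+1>t_{q+1}$, and the gain is at least $1-dC_1\eta\ge1/2$. In the exceptional case, $|x-p_{q+1}|\le d+2$.

Suppose next that $W=P_j<Z$ for some $j\ge0$. Then some coordinate of $x-p_j$ has absolute value at least $3/4$, since otherwise $Z\le d<M\le P_j$. Moving this coordinate one step toward $p_j$ keeps $P_j$ finite and gains at least $M/2-1\ge1/2$.

### Proof of Lemma 4: smooth setting

**Properties of $N$.** The function $N$ is homogeneous of degree one, and $|x|\le N\le3|x|$. Let $m(x)$ be the distance from $x$ to the half-axis $\{t\le0,\ y=0\}$. Near this half-axis,
$$N=|x|+|y|\sqrt{|x|/(|x|-t)},$$
and elsewhere $N$ is smooth. Hence
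$$|\nabla^kN|\le C\,m(x)^{1-k}\qquad(1\le k\le s).\tag{13}$$
With $r=|x|$, direct differentiation gives
$$\partial_tN=\frac tr+\frac12\Big(\frac{r+t}{r}\Big)^{3/2},\qquad\partial_{|y|}N=\frac{|y|}{r}\Big(1+\frac{2r+t}{2\sqrt{r(r+t)}}\Big).$$
For $t\le0$ we have $r(r+t)\le|y|^2$. Consequently,
$$\partial_tN\ge\tfrac12\ \text{ and }\ |\nabla_yN|\le3|y|/r\quad(t\ge0),\qquad\qquad\partial_{|y|}N\ge\tfrac12\quad(t\le0).\tag{14}$$

**Part (a).** We have $P_0\le C(B_j+N_j)$ and $\rho_j\le B_j$. Thus $P_j<\frac32P_0$ implies
$$(N_j-10\rho_j)_+^s\le C\big(B_j+(N_j-10\rho_j)_+\big).$$
Since $s\ge2$, this gives $N_j\le10\rho_j+Cw_j\le11\rho_j$. It follows that $P_0\le CB_j$, and then that $|y_*-y_{j,*}|\le Cw_j$.

**Part (b).** In segment $j$ we have $P_0\le C(B_j+z+(t-t_{q+1})_+)$. A marked point has $Z<\frac32P_0$, which gives the first three bounds. The same argument applies to segment 0, with the parameters of index 1.

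Now let $j\ge1$ and $0\le\tau\le e_j+\zeta_j$. For small $\eta$,
$$N_j\le4\tau+3z\le10\rho_j+3z.$$
Also, $\gamma_*-y_{j,*}$ is zero if $\tau\le e_j$, and otherwise it is at most $\zeta_j\le\tau^{1/s}$. Hence $|y_*-y_{j,*}|^s\le2^s(z^s+\tau)$, and so
$$P_j\le C(1+\tau+z)+Kz^s/3.$$
At a marked point, $Kz^s\le Z<\frac32P_j$. Therefore
$$z^s,\ Z,\ P_j\ \le\ C(1+\tau)\qquad(0\le\tau\le e_j+\zeta_j).\tag{15}$$
This proves (b).

**Active terms.** We call $Z$ *active* if the path marks $x$, and we call $E$ active if $Z>E/2$. When $E$ is active, a plate term is active if its plate marks $x$, and $P_0$ is active unless some plate has $P_j\le P_0/2$.

By (12), the active terms among $Z,P_0,\dots,P_q$ lie in $[W,16W]$. Moreover, $\nabla W$ is a nonnegative combination of their gradients, with coefficients that sum to at least $1/9$.

**Part (c).** The origin lies on the path, so $f(0)=0$. For $t\le t_{q+1}+1$ we have $f\le t\le CB$. For larger $t$, no plate marks $x$. There $W\ge\frac12\min\{Z,P_0\}\ge t-t_{q+1}$, so again $f\le CB$.

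For the derivatives, put $R=(1+W)^{1/s}$. We show that each active term has $k$-th derivatives of size at most $CR^{s-k}$ for $1\le k\le s$. Derivatives of order $s$ are understood almost everywhere.

Suppose that $P_j$ is active, with $j\ge0$. Then $Z>E/2\ge P_j/8$. Also $Z\le C\,m(x-p_j)^s$, because the path runs along the half-axis behind $p_j$ and has small slope in front of it. Thus $m(x-p_j)\ge cR$, and (13) gives $|\nabla^kN_j|\le CR^{1-k}$. Both $(N_j-10\rho_j)_+$ and $|y_*-y_{j,*}|$ are at most $CR$ when $j\ge1$. The chain rule gives the bound for $P_j$. This also shows that $N_j$ is never used on its singular half-axis.

Suppose that $Z$ is active, so that $z\le CR$. It suffices to show that $|\gamma^{(k)}(t)|\le CR^{1-k}$ for $2\le k\le s$. These derivatives vanish except for $\tau$ in
$$[0,1],\qquad[e_j,\,e_j+\zeta_j],\qquad[h_{j+1}/4,\,h_{j+1}/2].$$
On these ranges they are at most $C\ell^{1-k}$, with $\ell=1$, $\zeta_j$, and $h_{j+1}$, respectively. In each case $R\le C\ell$, by (15) for the first two ranges and by (b) for the third.

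Finally, a derivative of $\Phi$ of order $i\ge2$ vanishes unless its two arguments are comparable. In that case it is $O(W^{1-i})$, and $W\ge c$. The chain rule now gives $|\nabla^kW|\le CR^{s-k}$. Taking $k=s$ proves (c).

**Part (d).** Suppose first that $E$ is not active, so that $\nabla W=\nabla Z$. If $t\le t_{q+1}$, the derivative of $f$ along $(1,\gamma'(t))$ equals 1, so $|\nabla f|\ge1/2$. If $t>t_{q+1}$ and $|x-p_{q+1}|>2$, then $|\nabla Z|\ge2$, so $|\nabla f|\ge1$.

Now suppose that $E$ is active, so that $Z>E/2\ge M/4$. We exhibit a vector $v$ with $|v|\le2$ along which every active term has derivative at least $c\eta\sqrt M$, where $c$ does not depend on $M$ or $\eta$. For large $M$ this gives $|\nabla W|\ge2$, and hence $|\nabla f|\ge1$.

Let $\hat z=(y-\gamma(t))/z$, or $\hat z=0$ if $z=0$. Let $c_0=1/(4\sup|\nabla N|)$.

*Case 1: behind a center.* Suppose that $t\le0$, in which case we put $j=0$, or that plate $j$ marks $x$ and $t\le t_j$. Then $\gamma(t)=y_j$ and $z>0$. Take $v=(c_0,\hat z)$.

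By (14), $v\cdot\nabla N_j\ge1/4$. The other two terms of a plate do not decrease along $v$. Hence $v\cdot\nabla P_j\ge M/4$. Also $v\cdot\nabla Z=Ksz^{s-1}\ge c\sqrt M$.

If $j\ge1$, then $|y|\le2C_1\eta t$ for large $B$. By (14),
$$v\cdot\nabla N_0\ge c_0/2-6C_1\eta\ge c_0/4$$
for small $\eta$. This settles Case 1.

*Case 2: all other points.* Here $t>0$, and $t>t_j$ if plate $j$ marks $x$. We take $v=(1,v_y)$ with $|v_y|\le(C_1+2)\eta$. For small $\eta$, (14) gives $v\cdot\nabla N_0\ge1/4$, and also $v\cdot\nabla N_j\ge1/4$ if plate $j$ marks $x$. Moreover,
$$v\cdot\nabla Z=Ks\big(z^{s-1}\,\hat z\cdot(v_y-\gamma')+(t-t_{q+1})_+^{s-1}\big).$$
It therefore suffices to choose $v_y$ so that
$$\hat z\cdot(v_y-\gamma')\ge\eta/4\ \text{ if }z>0,\qquad(y_*-y_{j,*})\,(v_y)_*\ge0\ \text{ if plate }j\text{ marks }x.\tag{16}$$
The first condition yields $v\cdot\nabla Z\ge c\eta Z^{1-1/s}\ge c\eta\sqrt M$. The second yields $v\cdot\nabla P_j\ge M/4$.

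If no plate marks $x$, take $v_y=\gamma'+\frac\eta2\hat z$. Otherwise put $Y=y_*-y_{j,*}$ and $\Gamma=\gamma_*(t)-y_{j,*}$. Since $\tau\le11\rho_j$, we have $\chi=0$, $\ \Gamma\ge0$, and $0\le\Gamma'\le\eta$. Let $\mathbf e$ be the unit vector of the coordinate $y_*$. There are three subcases.

- If $Y\le0$, then $\hat z_*\le0$. Take $v_y=\gamma'-\Gamma'\mathbf e+\frac\eta2\hat z$. Then $(v_y)_*\le0$, and $\hat z\cdot(v_y-\gamma')\ge\eta/2$ when $z>0$.

- If $Y>0$ and either $Y\ge\Gamma$ or $\Gamma'=\eta$, take $v_y=\gamma'+\frac\eta2\hat z$. Then $(v_y)_*=\Gamma'+\frac\eta2\hat z_*\ge0$, and $\hat z\cdot(v_y-\gamma')=\eta/2$ when $z>0$.

- If $0<Y<\Gamma$ and $\Gamma'<\eta$, then $e_j<\tau<e_j+\zeta_j$, so $\Gamma\le\eta\zeta_j$. Since $Kz^s>E/2\ge M\rho_j/4$, we have $z\ge\zeta_j$ for $M\ge4K$. Hence $|\hat z_*|\le\eta$. Take $v_y=\gamma'+\frac\eta2(\hat z-\hat z_*\mathbf e)$. Then $(v_y)_*=\Gamma'\ge0$, and $\hat z\cdot(v_y-\gamma')\ge\frac\eta2(1-\eta^2)\ge\eta/4$.

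Thus (16) holds in every subcase, which completes the proof of Lemma 4.
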